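\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newenvironment{sproof}{\begin{proof}[Sketch of the proof]}{\end{proof}}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\lnc}{\lambda_{\mathrm{nc}}}
\newcommand{\Onc}{\Omega_{\mathrm{nc}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{What the Non-Crossing Penalty Leaves of the Quantile Property\\
in Infinite Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
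A quantile regressor with a free intercept lies above the prescribed fraction
of the responses, however badly the model fits. Infinite Task Learning
estimates all quantile levels at once in a vector-valued RKHS, and discourages
crossings with a hinge penalty of weight $\lnc$. Its authors left open whether
this quantile property survives asymptotically. We show that in general it does
not, and we determine what remains of it in two settings. We assume Gaussian
kernels on the levels, a bias whose regularization vanishes slowly, and bounded
responses with continuous conditional distributions. For a Gaussian input
kernel, a fixed positive ridge weight and any $\lnc>0$, the asymptotic coverage
can be made arbitrarily close to a continuous curve $C\colon[0,1]\to[0,1]$ if
and only if $\int_0^\theta(t-C(t))\dd t$ stays in $[0,\lnc]$ and vanishes at
$\theta=1$. No level in $(0,1)$ then keeps any guarantee, and the worst mean
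calibration error is exactly $1/3$, against $0$ without the penalty. For an
input kernel of rank $d$ and $\lnc\ge1/4$, the coverage at level $\theta$ is
asymptotically at most $\min\{1,\,2\theta+d\theta^2/(2\lnc)\}$. For the linear
kernel in dimension $d\ge3$, this is the exact worst case at every level.
\end{abstract}

\section{INTRODUCTION}

Estimates of several conditional quantiles are usually expected to have two
properties: (i) the curve of level $\theta$ should lie above a fraction
$\theta$ of the responses, and (ii) curves of different levels should not
cross. The first is the \emph{quantile property}. When one level is fitted with
an unpenalized intercept, it holds on the sample, up to ties, for every kernel
and every ridge weight \citep{koenker78,takeuchi06}. It is valuable because it
does not require a correct model.

The second property has been pursued through constraints
\citep{takeuchi06,bondell10,aubin20}, through kernels that couple the levels
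\citep{sangnier16}, and through penalties. In Infinite Task Learning (ITL),
\citet{brault19} learn the whole map $\theta\mapsto h(x)(\theta)$ and penalize
the negative part of its derivative with a weight $\lnc$. Penalties of this
kind are also used with neural networks \citep{fakoor23,shen24}.
\citet{takeuchi06} already warned that non-crossing constraints may void the
quantile property. \citet{brault19} close their paper by asking whether ITL
keeps it asymptotically at all levels.

In this paper we answer that question for quantile regression with the
non-crossing penalty. The setting is that of Section~\ref{sec:setting}:
Gaussian kernels on the levels, an asymptotically unregularized bias, and
bounded responses with continuous conditional distributions. We make three
\emph{contributions}.
\begin{itemize}
\item For each distribution, the mean calibration error tends to zero if and
only if the penalty leaves the optimal population objective unchanged.
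\item For a Gaussian input kernel and a fixed positive ridge weight, we
characterize the continuous coverage curves that can occur. Whatever the weight
$\lnc>0$, the estimated $0.05$-quantile can lie above $99\%$ of the responses
while the estimated $0.95$-quantile lies above only $1\%$ of them.
\item For the linear kernel in dimension $d\ge3$ and $\lnc\ge1/4$, the largest
asymptotic coverage at level $\theta$ is exactly
\[
  \min\Big\{1,\;2\theta+\frac{d\,\theta^2}{2\lnc}\Big\}.
\]
The upper bound holds for every bounded kernel of rank $d$.
\end{itemize}
Section~\ref{sec:setting} defines the estimator and its coverage.
Section~\ref{sec:curves} contains the first two results and
Section~\ref{sec:rank} the third. Section~\ref{sec:conclusion} concludes.
Complete proofs follow in the supplement.

\section{FROM THE QUANTILE PROPERTY TO COVERAGE CURVES}\label{sec:setting}

\paragraph{Notations:}
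We write $|u|_+=\max(u,0)$ and $|u|_-=\max(-u,0)$. The identity function of
$[0,1]$ is $\iota$. Integrals without limits, and the norms $\|\cdot\|_1$ and
$\|\cdot\|_\infty$, refer to $[0,1]$. The derivative in the level is denoted by
$\partial$ or by a prime. The pinball loss is
$v(\theta,y,u)=\theta|y-u|_++(1-\theta)|y-u|_-$. An event holds \emph{w.h.p.}
if its probability tends to one as the sample size $n$ grows.

\subsection{The estimator}

Let $k_\X$ be a bounded measurable kernel on $\X$ with a separable RKHS. Let
$k_\Theta$ and $k_b$ be Gaussian kernels on $[0,1]$, and put
$K(x,z)=k_\X(x,z)I_{\HH_{k_\Theta}}$, so that
$\HH_K\simeq\HH_{k_\X}\otimes\HH_{k_\Theta}$. A \emph{model} is a pair
$h=(f,b)\in\HH_K\times\HH_{k_b}$, which predicts
$h(x)(\theta)=f(x)(\theta)+b(\theta)$. This is the model with bias used in the
real-data quantile experiments of \citet{brault19}. Given an i.i.d.\ sample
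$(x_i,y_i)_{i=1}^n$ and levels $(\theta_j)_{j=1}^m$, the estimator $\hat h$
minimizes\footnote{We average the sampled penalty over $i$, so that it
estimates the population penalty $\Onc$ of \citet{brault19}. The factor $1/n$
is absent from their displayed sampled version.}
\begin{equation}\label{eq:estimator}
\frac1{nm}\sum_{i,j=1}^{n,m}\Big[v\big(\theta_j,y_i,h(x_i)(\theta_j)\big)
+\lnc\big|\partial h(x_i)(\theta_j)\big|_-\Big]
+\frac{\lambda_n}2\|f\|_{\HH_K}^2+\frac{\lambda_{b,n}}2\|b\|_{\HH_{k_b}}^2 .
\end{equation}
The kernels and $\lnc$ do not depend on $n$. The following two assumptions are
in force throughout.
\begin{itemize}
\item[(A1)] $Y$ is bounded, and the conditional distribution function
$F(\cdot\mid x)$ is continuous for every $x$.
\item[(A2)] The ridge weights are positive and deterministic, with
$\lambda_n\to\lambda\in[0,\infty)$ and $\lambda_{b,n}\to0$. Writing
$\underline\lambda_n=\min(\lambda_n,\lambda_{b,n})$, and $\Delta_m$ for the
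star discrepancy of the $m=m(n)$ deterministic levels, we have
$n\underline\lambda_n\to\infty$ and $\Delta_m^2/\underline\lambda_n\to0$.
\end{itemize}
Assumption (A1) excludes ties. For Sobol points $\Delta_m=O(\log(m)/m)$, so the
last two conditions of (A2) hold whenever the error terms in the generalization
bound of \citet{brault19} vanish. Letting $\lambda_{b,n}\to0$ makes the bias
play the role of a free intercept.

\subsection{Population objective and coverage}

The population counterparts of the terms in \eqref{eq:estimator} are
\[
R(h)=\E\!\int v\big(\theta,Y,h(X)(\theta)\big)\dd\theta,\qquad
\Onc(h)=\lnc\,\E\!\int|\partial h(X)(\theta)|_-\dd\theta .
\]
Put $J_0(h)=R(h)+\frac\lambda2\|f\|_{\HH_K}^2$ and $J=J_0+\Onc$, and let
$J_0^*\le J^*$ be their infima over all models. The \emph{coverage curve} of a
model $h$ and the \emph{deficit} of a curve $C$ are
\[
C_h(\theta)=\PP\big(Y\le h(X)(\theta)\big),\qquad
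D_C(\theta)=\int_0^\theta\big(t-C(t)\big)\dd t .
\]
We write $\hat C=C_{\hat h}$, the probability being taken over a new pair
$(X,Y)$. The asymptotic quantile property asks that $\hat C$ converge to
$\iota$. We call $\|\hat C-\iota\|_1$ the mean calibration error.

\section{WHICH COVERAGE CURVES OCCUR}\label{sec:curves}

We first decide when the quantile property fails (Section~\ref{sec:when}), and
then by how much it can fail (Section~\ref{sec:how}).

\subsection{A dichotomy}\label{sec:when}

\begin{proposition}[Dichotomy]\label{prop:dichotomy}
Assume (A1)--(A2) and let $\lnc\ge0$. If $J^*=J_0^*$, then
$\|\hat C-\iota\|_1\to0$ in probability. If $J^*>J_0^*$, then there is $c>0$
such that, w.h.p.,
\[
\|\hat C-\iota\|_1\ \ge\ \int\theta\,\big(\hat C(\theta)-\theta\big)\dd\theta
\ \ge\ c .
\]
\end{proposition}

\begin{sproof}
Adding a large multiple of $\iota$ to the bias removes all crossings. If the
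penalty has a cost, convexity forces the risk to increase at first order in
this direction. Its derivative in this direction is the displayed integral.
\end{sproof}

The first case includes $\lnc=0$. It also includes the case where $\lambda=0$
and $\HH_{k_\X}$ is dense in $L^1(\PP_X)$, since the true quantiles can then be
approached at no cost (Section~\ref{app:necessary}). The question is therefore
one about a positive ridge weight or a restricted kernel. These are the
situations in which the quantile property says more than consistency does.

\subsection{A complete description for Gaussian kernels}\label{sec:how}

Fix the kernels and all tuning parameters. Call a continuous function
$C\colon[0,1]\to[0,1]$ \emph{attainable} if, for every $\eps>0$, some
distribution satisfying (A1) gives $\|\hat C-C\|_\infty\le\eps$ w.h.p. The
distribution is not allowed to depend on $n$.

\begin{proposition}[Attainable curves]\label{prop:curves}
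Assume (A2) and let $\lnc>0$.
\begin{itemize}
\item[(i)] For every distribution satisfying (A1) and every $\eps>0$, w.h.p.,
$-\eps\le D_{\hat C}\le\lnc+\eps$ on $[0,1]$ and $|D_{\hat C}(1)|\le\eps$.
\item[(ii)] Let $\lambda>0$, and let $k_\X$ be a Gaussian kernel on a set
$\X\subseteq\R^d$ with nonempty interior, where $d\ge1$. A continuous
$C\colon[0,1]\to[0,1]$ is attainable if and only if
\begin{equation}\label{eq:admissible}
0\le D_C\le\lnc\ \text{ on }[0,1]\qquad\text{and}\qquad D_C(1)=0 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{sproof}
Part (i) comes from perturbing the bias. For (ii), we put most of the mass on
many inputs whose predictions all stay close to $C$ but move \emph{one at a
time}. At any level, only a small fraction of them is decreasing, so that a
change of the common bias saves less in penalty than it costs in risk. A few
inputs of small mass and high leverage force $f$ to follow this schedule. An
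exact identity for $J$ then shows that every near-minimizer has nearly the
prescribed coverage.
\end{sproof}

Condition \eqref{eq:admissible} constrains only integrals of $C$, and does not
make $C$ monotone. This has two consequences.

\begin{corollary}\label{cor:third}
In the setting of Proposition~\ref{prop:curves}(ii), the following hold for
every $\lnc>0$.
\begin{itemize}
\item[(a)] Given distinct levels $t_1,\dots,t_r\in(0,1)$ and any values
$c_1,\dots,c_r\in[0,1]$, some attainable curve has $C(t_i)=c_i$ for all $i$.
\item[(b)] The worst asymptotic mean calibration error is $1/3$. That is, for
each $\eps>0$, every distribution satisfying (A1) gives
$\|\hat C-\iota\|_1\le\frac13+\eps$ w.h.p., and one of them gives
$\|\hat C-\iota\|_1\ge\frac13-\eps$ w.h.p.
\end{itemize}
\end{corollary}

\noindent\textbf{Remarks:}
\begin{itemize}
\item Role of the weight: the worst error jumps from $0$ to $1/3$ as soon as
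$\lnc$ is positive. Moreover $D_C(1)=0$ implies
$D_C(\theta)\le\frac12\min(\theta,1-\theta)^2\le\frac18$. All weights
$\lnc\ge1/8$ thus have the same attainable curves.
\item Coverage on the sample: our examples have finitely many inputs. By the
Glivenko--Cantelli theorem at each input, their training coverage is uniformly
close to $\hat C$. The failure is present on the training set too.
\item Nature of the examples: they are worst cases, with inputs of high
leverage and responses on a small scale. Dividing $Y$ by $\eta$ and multiplying
both ridge weights by $\eta$ leaves $\hat C$ unchanged, so a small scale is the
same as weak regularization. Parameters chosen from the data are not covered.
\item Relation to joint quantile regression: \citet{sangnier16} couple the
levels through the norm of $f$ alone and keep the quantile property. The
penalty $\Onc$ differs in that it also acts on the bias.
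\item Relation to \citet{ding25}: they show that sorting or isotonic
post-processing can destroy the calibration of online quantile trackers, and
they give an online method that is both calibrated and ordered. Our results
concern the minimizer of \eqref{eq:estimator}, and place no limit on such other
methods.
\item Relation to sub-uniform laws: for a distribution function $C$, the
conditions $D_C\ge0$ and $D_C(1)=0$ say that its law is below the uniform law
in convex order. This implies $C(\theta)\le2\theta$
\citep{ruschendorf82,meng94}. \citet{rubin14} prove that these are exactly the
laws of posterior predictive $p$-values. Proposition~\ref{prop:curves} is a
characterization in the same spirit, but the bound $2\theta$ is lost together
with monotonicity.
\end{itemize}

\section{Worst-Case Coverage in Finite Rank}\label{sec:rank}

The construction above needs many inputs whose predictions can be moved
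separately. When $\HH_{k_\X}$ has finite dimension their number is limited, and
a guarantee at each level reappears. Define
\[
W_d(\theta)=\min\Big\{1,\;2\theta+\frac{d\,\theta^2}{2\lnc}\Big\}.
\]

\begin{proposition}[Worst-case coverage]\label{prop:rank}
Assume (A2), with any $\lambda\ge0$. Let $\lnc\ge1/4$, $\theta\in(0,1)$ and
$\eps>0$.
\begin{itemize}
\item[(i)] If $\dim\HH_{k_\X}\le d$, then every distribution satisfying (A1)
gives $\hat C(\theta)\le W_d(\theta)+\eps$ w.h.p.
\item[(ii)] If $k_\X$ is the linear kernel on the closed unit ball of $\R^d$
and $d\ge3$, then some distribution satisfying (A1) gives
$\hat C(\theta)\ge W_d(\theta)-\eps$ w.h.p.
\end{itemize}
Both statements also hold with $1-\hat C(1-\theta)$ in place of
$\hat C(\theta)$.
\end{proposition}

\begin{sproof}
Up to a negligible change of the bias, the inputs whose prediction decreases at
level $t$ have mass at most $D_{\hat C}(t)/\lnc$. At $t=\theta$ this is at most
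$\theta^2/(2\lnc)$. By Carath\'eodory's theorem, the mass that descends across
a whole interval of levels is at most $d$ times as large. A coverage above
$W_d(\theta)$ would therefore stay above $2\theta$ on $[\theta,2\theta]$, which
makes the deficit negative. For (ii), $d$ inputs of mass just below
$\theta^2/(2\lnc)$ rise and fall in turn near the level $\theta$.
\end{sproof}

\paragraph{$(d,\lnc)$ trade-off:}
Fix a level $\theta<1/2$. For the linear kernel, a nontrivial guarantee exists
exactly when $\lnc>d\theta^2/(2-4\theta)$, within the range of
Proposition~\ref{prop:rank}. The weight must therefore grow linearly with the
dimension, and no weight brings the worst case below $2\theta$.
Table~\ref{tab:values} evaluates our formulas at two weights used by
\citet{brault19}.

\begin{table}[ht]
\centering
\caption{Infimum over distributions of the asymptotic coverage of the estimated
$0.9$-quantile, from Proposition~\ref{prop:rank} and
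Corollary~\ref{cor:third}.}\label{tab:values}
\medskip
\begin{tabular}{lcccc}
\toprule
& linear, $d=10$ & linear, $d=60$ & linear, $d=160$ & Gaussian, $\lambda>0$\\
\midrule
$\lnc=1$  & $0.75$  & $0.50$ & $0$    & $0$\\
$\lnc=10$ & $0.795$ & $0.77$ & $0.72$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A2), the non-crossing penalty breaks the quantile property
whenever it raises the optimal population objective. With Gaussian kernels and
a fixed ridge weight, \eqref{eq:admissible} is the only restriction on a
continuous coverage curve. With the linear kernel, $d\ge3$ and $\lnc\ge1/4$,
the worst case at each level is $W_d$. We have not determined it for
$d\in\{1,2\}$ or for smaller weights. It would also be useful to have a version
of Proposition~\ref{prop:rank} in which an effective dimension of the input
distribution replaces the rank.

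\clearpage
\part*{SUPPLEMENTARY MATERIAL}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

Section~\ref{app:reduction} reduces all statements to deterministic ones.
Section~\ref{app:necessary} proves those that hold for every distribution.
Section~\ref{app:profiles} develops the tools for the examples, which are built
in Section~\ref{app:examples}.

\section{Reduction to Minimizing Sequences}\label{app:reduction}

The RKHS of the kernel $e^{-\gamma\|x-z\|^2}$ contains every polynomial
multiplied by $e^{-\gamma\|x\|^2}$ \citep[Section~4.4]{steinwart08}. Hence
$\HH_{k_\Theta}$ and $\HH_{k_b}$ are dense in $\mathcal C^1[0,1]$. As functions
of the bias, $J$ is continuous for the norm $\|b\|_1+\|b'\|_1$ and $J_0$ for
the norm $\|b\|_1$. So $J^*$ is unchanged if Lipschitz biases are allowed, and
$J_0^*$ is unchanged if bounded measurable biases are allowed. A sequence of
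models $(h_n)$ is \emph{minimizing} if $J(h_n)\to J^*$.

\begin{lemma}\label{lem:consistency}
Under (A1)--(A2), $J(\hat h)\to J^*$ in probability.
\end{lemma}

\begin{proof}
Let $|Y|\le B$. Comparing with the zero model gives
$\lambda_n\|\hat f\|^2+\lambda_{b,n}\|\hat b\|^2\le2B$. Thus $\hat h$ lies in
the ball of radius $\rho_n=(2B/\underline\lambda_n)^{1/2}\to\infty$ of
$\HH_K\times\HH_{k_b}$. The maps $h\mapsto\partial^rh(x)(\theta)$, for
$r=0,1,2$, are linear functionals whose norms are bounded uniformly in
$(x,\theta)$.

Let $\Xi_n$ be the supremum over this ball of the absolute difference between
the double sum in \eqref{eq:estimator} and $R(h)+\Onc(h)$. At each level,
symmetrization and contraction \citep[Theorem~4.12]{ledoux91} bound the
expected supremum of the sampling error by $O(\rho_n/\sqrt n)$. The expected
summand is an $O(\rho_n)$-Lipschitz function of the level. Koksma's inequality
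bounds the quadrature error by $\Delta_m$ times the variation of the integrand
\citep[Theorem~2.9]{niederreiter92}, here by $O(\rho_n\Delta_m)$. So
$\E\,\Xi_n\to0$.

Any fixed model $h$ lies in the ball for large $n$, and then
\[
J(\hat h)\le R(h)+\Onc(h)+\tfrac{\lambda_n}2\|f\|^2
+\tfrac{\lambda_{b,n}}2\|b\|^2+2\Xi_n+B\,\frac{|\lambda-\lambda_n|_+}{\lambda_n}.
\]
The right side tends to $J(h)$ in probability, and $h$ is arbitrary.
\end{proof}

Every subsequence of the estimators thus has a further subsequence that is
almost surely minimizing. To prove that a property holds w.h.p., it suffices to
prove that it eventually holds along every minimizing sequence. For such a
sequence we write $C_n=C_{h_n}$ and $D_n=D_{C_n}$.

Put $\varrho(\eps)=\E\sup_y[F(y+\eps\mid X)-F(y\mid X)]$. A continuous
distribution function is uniformly continuous, so $\varrho(\eps)\to0$ as
$\eps\to0$ by dominated convergence. The derivative of
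$u\mapsto\E[v(\theta,Y,u)\mid X]$ is $F(u\mid X)-\theta$. Therefore adding
$\phi$ to the bias gives
\begin{equation}\label{eq:taylor}
R(h+\phi)\le R(h)+\int(C_h-\iota)\phi+\eps\varrho(\eps)
\qquad\text{whenever }\|\phi\|_\infty\le\eps .
\end{equation}
For a bounded probability density $\psi$ on $[0,1]$, let
$\phi_\psi(\theta)=-\int_\theta^1\psi$. By Fubini's theorem,
\begin{equation}\label{eq:ramp}
\phi_\psi'=\psi,\qquad\|\phi_\psi\|_\infty=1,\qquad
\int(C_h-\iota)\phi_\psi=\int D_{C_h}\psi .
\end{equation}

\section{Statements Valid for Every Distribution}\label{app:necessary}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
Let $(h_n)$ be minimizing. If $J^*=J_0^*$, then $J_0(h_n)\to J_0^*$. Taking
$\phi=-\eps\operatorname{sign}(C_n-\iota)$ in \eqref{eq:taylor} gives
$\limsup_n\|C_n-\iota\|_1\le\varrho(\eps)$ for every $\eps>0$.

If $J^*>J_0^*$, choose a model $\bar h$ with $\Gamma:=J^*-J_0(\bar h)>0$, and
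$T>0$ with $\partial\bar h\ge-T$ everywhere. For $\eps\in(0,1)$ put
$\eps'=\eps/(1-\eps)$ and
\[
\tilde h_n=(1-\eps)h_n+\eps(\bar h+T\iota)
=(1-\eps)(h_n+\eps'T\iota)+\eps\bar h .
\]
By convexity, the first expression gives
$\Onc(\tilde h_n)\le(1-\eps)\Onc(h_n)$. Bound $J_0(\tilde h_n)$ using the
second expression, convexity and \eqref{eq:taylor}. This yields
\[
J^*\le J(\tilde h_n)\le(1-\eps)J(h_n)
+\eps T\Big[\int(C_n-\iota)\iota+\varrho(\eps'T)\Big]+\eps(J^*-\Gamma).
\]
Letting $n\to\infty$ and then $\eps\to0$ gives
$\liminf_n\int(C_n-\iota)\iota\ge\Gamma/T$.
\end{proof}

\paragraph{Dense kernels with $\lambda=0$:}
The conditional quantile function minimizes $R$ pointwise. Its Bernstein
polynomials in $\theta$ are nondecreasing and converge to it boundedly almost
everywhere. If $\HH_{k_\X}$ is dense in $L^1(\PP_X)$, approximate their
coefficients in $L^1(\PP_X)$, and approximate the Bernstein basis in
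$\mathcal C^1$ by elements of $\HH_{k_\Theta}$. Along the resulting models $R$
tends to its minimum and $\Onc$ to zero. Hence $J^*=J_0^*$ when $\lambda=0$.

\begin{proof}[Proof of Proposition~\ref{prop:curves}(i)]
Fix $\eps>0$ and put $\xi_n=\varrho(\eps)+(J(h_n)-J^*)/\eps$. Adding $\pm\eps$
to the bias leaves $\Onc$ unchanged. Adding $\eps\phi_\psi$ does not increase
it, and adding $-\eps\phi_\psi$ increases it by at most $\eps\lnc$. None of
these changes can bring $J$ below $J^*$. By \eqref{eq:taylor} and
\eqref{eq:ramp},
\[
|D_n(1)|\le\xi_n,\qquad-\xi_n\le\int D_n\psi\le\lnc+\xi_n .
\]
Since $\psi$ is arbitrary and $D_n$ is continuous,
$-\xi_n\le D_n\le\lnc+\xi_n$ on $[0,1]$. Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

The proof of Proposition~\ref{prop:rank}(i) uses two lemmas. The first is a
counting argument of the kind that underlies the centerpoint theorem. The
second bounds the fraction of violators of a hinge penalty, as in the
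$\nu$-property of \citet{scholkopf00}. Assume $\dim\HH_{k_\X}\le d$, and let
$\mathcal V$ be the span of $\HH_{k_\X}$ and the constants. Then
$\dim\mathcal V\le d+1$.

\begin{lemma}\label{lem:cone}
Let $0<\alpha<1/(d+1)$ and
$\mathcal A=\{u\in\mathcal V:\PP(u(X)<0)\le\alpha\}$. Every $u$ in the convex
hull of $\mathcal A$ satisfies $\PP(u(X)<0)\le d\alpha$.
\end{lemma}

\begin{proof}
The set $\mathcal A$ is a cone. By Carath\'eodory's theorem,
$u=u_1+\dots+u_r$ with linearly independent $u_i\in\mathcal A$. If $r\le d$, a
union bound concludes. Otherwise $r=d+1$ and the $u_i$ form a basis of
$\mathcal V$, so $1=\sum_ic_iu_i$. Since $(d+1)\alpha<1$, all the $u_i$ are
nonnegative at some common input. Hence $c=\max_ic_i>0$, and
\[
u=\frac1c+\sum_i\Big(1-\frac{c_i}c\Big)u_i .
\]
The coefficients in the sum are nonnegative and one of them is zero, so the
union bound applies again.
\end{proof}

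\begin{lemma}\label{lem:drop}
Let $(h_n)$ be minimizing, with $D_n\to D$ uniformly. Let $0<\alpha<1/(d+1)$,
and let $I$ be a closed interval on which $D<\alpha\lnc$. Then
$C_n(t_1)\le C_n(t_2)+d\alpha+o(1)$, uniformly over $t_1<t_2$ in $I$.
\end{lemma}

\begin{proof}
Define the bounded measurable function and the number
\[
\sigma_n(t)=\min\big\{s\ge0:\PP\big(\partial h_n(X)(t)+s<0\big)\le\alpha\big\},
\qquad\bar\sigma_n=\int_I\sigma_n .
\]
We claim that $\bar\sigma_n\to0$. If not, we can find $\eps>0$ such that
$\bar\sigma_n\ge\eps$ along a subsequence and
$\max_ID+\varrho(\eps)<\alpha\lnc$. Take
$\psi=\sigma_n\mathbf 1_I/\bar\sigma_n$, so that $\eps\psi\le\sigma_n$. Then
\[
\E|\partial h_n(X)(t)|_--\E|\partial h_n(X)(t)+\eps\psi(t)|_-
=\int_0^{\eps\psi(t)}\PP\big(\partial h_n(X)(t)+s<0\big)\dd s
\ge\alpha\eps\psi(t).
\]
With \eqref{eq:taylor} and \eqref{eq:ramp}, this gives
\[
J(h_n+\eps\phi_\psi)-J(h_n)
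\le\eps\big(\max_ID_n+\varrho(\eps)-\alpha\lnc\big).
\]
The right side has a negative limit, which contradicts $J(h_n)\to J^*$. The
claim follows.

For each $t$, the function $x\mapsto\partial h_n(x)(t)+\sigma_n(t)$ belongs to
$\mathcal A$. In finite dimension, the average of a bounded measurable map lies
in the convex hull of its values. So Lemma~\ref{lem:cone} applies to the
integral of these functions over $[t_1,t_2]$, and
\[
\PP\big(h_n(X)(t_1)>h_n(X)(t_2)+\bar\sigma_n\big)\le d\alpha .
\]
Since $C_n(t)=\E F(h_n(X)(t)\mid X)$, we obtain
$C_n(t_1)\le C_n(t_2)+d\alpha+\varrho(\bar\sigma_n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}(i)]
Put $\alpha_0=\theta^2/(2\lnc)$. We may assume $2\theta+d\alpha_0<1$. As
$\lnc\ge1/4$, we have $\alpha_0\le2\theta$, and so $(d+1)\alpha_0<1$.

Suppose that $C_n(\theta)\to c>2\theta+d\alpha_0$ along a minimizing sequence.
The $D_n$ are $1$-Lipschitz and vanish at $0$, so we may assume that
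$D_n\to D$ uniformly. By Proposition~\ref{prop:curves}(i), $D\ge0$. Choose
$\alpha>\alpha_0$ with $(d+1)\alpha<1$ and $\beta:=c-d\alpha>2\theta$. Since
$C_n\ge0$, we have $D(\theta)\le\theta^2/2<\alpha\lnc$.

Let $T$ be the supremum of the $t\in[\theta,2\theta]$ for which $D<\alpha\lnc$
on $[\theta,t]$. For $t<T$, Lemma~\ref{lem:drop} gives $C_n\ge\beta-o(1)$
uniformly on $[\theta,t]$. Integrating, and letting $n\to\infty$ and then
$t\uparrow T$, we get
\[
D(T)\le D(\theta)+\int_\theta^T(t-\beta)\dd t\le D(\theta)<\alpha\lnc .
\]
By continuity of $D$ this forces $T=2\theta$. The first inequality then gives
$D(2\theta)\le2\theta^2-\beta\theta<0$, a contradiction.
\end{proof}

Replacing $Y$ by $-Y$ and $h(x)(t)$ by $-h(x)(1-t)$ preserves $J$, and turns
$C_h(t)$ into $1-C_h(1-t)$. It maps minimizing sequences to minimizing
sequences. The last sentence of Proposition~\ref{prop:rank} therefore follows
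from the proofs of (i) and (ii).

\section{Prescribing the Solution}\label{app:profiles}

From now on $\lnc>0$, and smooth means $\mathcal C^\infty$ on $[0,1]$. We
describe each input by the law of its response, the prediction we want there,
and a multiplier for the penalty.

\subsection{Sites and profiles}

\begin{definition}
A \emph{site} consists of a Lipschitz distribution function $F$ with bounded
support, a smooth \emph{path} $g$ and a smooth \emph{multiplier} $\nu$, such
that:
\begin{itemize}
\item $s=F\circ g$ is smooth, $s(0)=0$ and $s(1)=1$;
\item $0\le\nu\le\lnc$, and both $\nu$ and $\nu'$ vanish at $0$ and at $1$;
\item $\nu=0$ where $g'>0$, and $\nu=\lnc$ where $g'<0$.
\end{itemize}
Its \emph{residual} is $r=s-\iota+\nu'$, which vanishes at $0$ and at $1$. A
\emph{profile} is a finite family of sites, with masses $p_k>0$ summing to one,
such that $\sum_kp_kr_k=0$. Its \emph{curve} is $S=\sum_kp_ks_k$.
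\end{definition}

Let $g$ and $r$ be smooth, with $g'>0$, $r'>-1$ and $r(0)=r(1)=0$. Setting
$\nu=0$ and $F=(\iota+r)\circ g^{-1}$ on $[g(0),g(1)]$ defines a site with path
$g$ and residual $r$. We call it a \emph{rising} site.

For a site and $u\in\mathcal C^1[0,1]$, define
\[
\mathcal B(u)=\int\!\!\int_{g(\theta)}^{u(\theta)}
\big(F(y)-s(\theta)\big)\dd y\dd\theta
+\int\big(\nu|u'|_++(\lnc-\nu)|u'|_-\big).
\]
Both terms are nonnegative. Moreover $\mathcal B$ is continuous on
$\mathcal C^1$ and $\mathcal B(g)=0$.

\begin{lemma}\label{lem:rigid}
If $\mathcal B(u_n)\to0$, then $\|F\circ u_n-s\|_\infty\to0$.
\end{lemma}

\begin{proof}
Let $F$ be $L$-Lipschitz and put $w_n=F\circ u_n$. The inner integral in
$\mathcal B(u_n)$ is at least $(w_n-s)^2/(2L)$, so $w_n\to s$ in $L^2$. Suppose
that the convergence is not uniform. After passing to a subsequence, $w_n\to s$
almost everywhere, while $|w_n(t_n)-s(t_*)|$ stays away from zero for some
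$t_n\to t_*$.

On a neighborhood of $t_*$, one of $\lnc-\nu$ and $\nu$ is bounded away from
zero. In the first case the negative variation of $u_n$ on this neighborhood
tends to zero, and hence so does that of $w_n$. In the second case the same is
true of the positive variation. If $t_*\in(0,1)$, take points of convergence
$t_-<t_*<t_+$ close to $t_*$. Up to $o(1)$, $w_n(t_n)$ lies between $w_n(t_-)$
and $w_n(t_+)$. This contradicts the continuity of $s$. If $t_*=0$, the first
case applies and $0\le w_n(t_n)\le w_n(t_+)+o(1)$, which is again a
contradiction because $s(0)=0$. The case $t_*=1$ is symmetric.
\end{proof}

A profile, distinct inputs $x_k$ and a scale $\eta>0$ define a distribution
satisfying (A1): take $X=x_k$ with probability $p_k$, and then $Y=\eta Y_k$
with $Y_k\sim F_k$. Put
\[
\xi=\sum_kp_k\,k_\X(\cdot,x_k)\otimes
\int r_k(\theta)k_\Theta(\cdot,\theta)\dd\theta\in\HH_K,
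\qquad Q(f)=\langle\xi,f\rangle+\frac\lambda2\|f\|^2 .
\]

\begin{lemma}\label{lem:transfer}
For every profile and every $\eps>0$ there is $\zeta>0$, independent of the
inputs and of $\eta$, with the following property. If some model
$h^\circ=(f^\circ,b^\circ)$ satisfies
\begin{equation}\label{eq:certificate}
\sum_kp_k\mathcal B_k\big(h^\circ(x_k)/\eta\big)
+\frac{Q(f^\circ)-\inf Q}\eta<\zeta,
\end{equation}
then every minimizing sequence eventually satisfies $\|C_n-S\|_\infty\le\eps$.
\end{lemma}

\begin{proof}
Let $j_k(u)=\int(\E v(\theta,Y_k,u(\theta))+\lnc|u'(\theta)|_-)\dd\theta$. We
have, at each level,
\begin{align*}
\E v(\theta,Y_k,u)-\E v(\theta,Y_k,g_k)
&=(s_k-\theta)(u-g_k)+\int_{g_k}^u(F_k(y)-s_k)\dd y,\\
\lnc|u'|_-&=-\nu_ku'+\nu_k|u'|_++(\lnc-\nu_k)|u'|_- .
\end{align*}
Integrating $-\nu_ku'$ by parts shows that $j_k(u)-\int r_ku-\mathcal B_k(u)$
does not depend on $u$. The loss and the penalty are positively homogeneous, so
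$J(h)=\eta\sum_kp_kj_k(h(x_k)/\eta)+\frac\lambda2\|f\|^2$. Since
$\sum_kp_kr_k=0$, the bias drops out of $\sum_kp_k\int r_k\,h(x_k)$, and this
sum equals $\langle\xi,f\rangle$. Therefore
\[
J(h)=\text{constant}+\eta\sum_kp_k\mathcal B_k\big(h(x_k)/\eta\big)+Q(f).
\]
A minimizing sequence has $J(h_n)\le J(h^\circ)+o(1)$. So
\eqref{eq:certificate} gives $\sum_kp_k\mathcal B_k(h_n(x_k)/\eta)<\zeta$ for
large $n$. Finally $C_n=\sum_kp_kF_k\circ(h_n(x_k)/\eta)$, and
Lemma~\ref{lem:rigid} provides the required $\zeta$.
\end{proof}

\subsection{Moving one input at a time}

\begin{lemma}\label{lem:turns}
Let $N\ge3$, $p\in(0,1/N)$, $\omega=Np$ and $a\in(0,1/2)$. Let
$G,M\colon[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,a]$ and to $1$ on
$[1-a,1]$. Put $C=\omega G+(1-\omega)M$. Suppose that, for some closed interval
$I\subseteq[a,1-a]$:
\begin{itemize}
\item[(a)] $M$ is nondecreasing, and $G$ is nondecreasing on each side of $I$;
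\item[(b)] $D_C(1)=0$, and $0<D_C<(N-1)p\lnc$ on $(0,1)$;
\item[(c)] $D_C>p\lnc$ on $I$.
\end{itemize}
Then $C$ is a uniform limit of curves of profiles with sites $0,\dots,N$, in
which site $0$ is rising and $g_0'>g_k'$ for all $k\ge1$.
\end{lemma}

\begin{proof}
\emph{Paths.} Divide $[a,1-a]$ into cells by a grid that contains the endpoints
of $I$. In the interior of each cell choose $N$ disjoint closed intervals,
called slots. For $1\le k\le N$, let $s_k$ be a smooth function that agrees
with $G$ at the grid points, is monotone on the $k$-th slot of each cell, and
has zero derivative elsewhere. Set $p_k=p$ and $g_k=s_k$, and let $F_k$ be the
uniform distribution function on $[0,1]$. At most one of these paths moves at
any level. By (a), they descend only inside $I$. As the mesh tends to zero,
$s_k\to G$ uniformly.

Let $\tilde M$ be smooth and nondecreasing, and equal to $M$ at the grid points
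and outside $[a,1-a]$. Let $E_c(\theta)=(e^{c\theta}-1)/(e^c-1)$, with
$E_0=\iota$. The map $c\mapsto\int E_c$ is a homeomorphism from $\R$ onto
$(0,1)$. Define $c_*$ by $\int E_{c_*}=\int M$, and take $\eps>0$ with
$\eps\|E_{c_*}'\|_\infty<1$. Put
\[
p_0=1-\omega,\qquad s_0=(1-\eps)\tilde M+\eps E_c,\qquad S=\sum_{k=0}^Np_ks_k .
\]
Since $\int C=1/2$, on every fine enough grid there is a $c$ with $\int S=1/2$,
and $c\to c_*$ as the mesh tends to zero. With this choice $D_S(1)=0$. Let site
$0$ be the rising site with residual $s_0-\iota$ and path $\Lambda\iota$, where
$\Lambda>\max_{k\ge1}\|g_k'\|_\infty$.

Taking first $\eps$ and then the mesh small makes $\|S-C\|_\infty$ arbitrarily
small. We may thus assume that $D_S<(N-1)p\lnc$ everywhere, that $D_S>p\lnc$ on
$I$, and that $D_S>0$ on $[a,1-a]$. On $[0,a]$ we have $S\le\eps E_c\le\iota$.
On $[1-a,1]$ we have $1-S\le\eps(1-E_c)\le1-\iota$. Together with $D_S(1)=0$,
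this shows that $D_S\ge0$ on $[0,1]$.

\emph{Multipliers.} We need smooth $\nu_1,\dots,\nu_N$ with
$p\sum_k\nu_k=D_S$. Consider three local choices.
\begin{itemize}
\item Outside the slots, every $\nu_k$ equals $D_S/(Np)$.
\item Near a slot of site $k$ on which $g_k$ is nondecreasing, $\nu_k=0$ and
the others equal $D_S/((N-1)p)$.
\item Near a slot of site $k$ on which $g_k$ descends, $\nu_k=\lnc$ and the
others equal $(D_S-p\lnc)/((N-1)p)$.
\end{itemize}
Each choice has the required sum and takes values in $[0,\lnc]$. Form convex
combinations of them, using smooth cutoffs that equal one on the slots and are
supported in small disjoint neighborhoods of the slots. The sign conditions
hold on the slots, and they are void elsewhere. Near $0$ and $1$ we have
$\nu_k=D_S/(Np)$, which vanishes at these two points together with its
derivative. We have thus defined sites. Finally
$\sum_{k=0}^Np_kr_k=S-\iota+D_S'=0$.
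\end{proof}

\section{The Examples}\label{app:examples}

In both examples we start from Lemma~\ref{lem:turns} and add rising sites of
small total mass, so that \eqref{eq:certificate} can be met. We write
$\mathbf e_1,\dots,\mathbf e_d$ for the standard basis of $\R^d$.

\subsection{Gaussian kernel}

We use the fact that a Gaussian kernel acts like a polynomial model on a small
cluster of inputs. This is the flat limit of \citet{driscoll02}; the estimates
we need are proved below.

\begin{proof}[Proof of Proposition~\ref{prop:curves}(ii)]
Necessity follows from part (i). For sufficiency, note that the attainable
curves form a closed set in the uniform norm. Let $C$ satisfy
\eqref{eq:admissible}. Mixing $C$ with $\iota$, we may assume $\max D_C<\lnc$.
The conditions $D_C\ge0$ and $D_C(1)=0$ force $C(0)=0$ and $C(1)=1$.

\emph{Step 1: a profile.} Fix $\omega<1$ close to $1$. For small $a>0$ and
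$\theta\in[a,1-a]$, put $t=(\theta-a)/(1-2a)$, $G(\theta)=C(t)$ and
$M(\theta)=t$. Extend $G$ and $M$ by $0$ on the left and by $1$ on the right.
The curve $\omega G+(1-\omega)M$ is uniformly close to $C$. Its deficit is
$\frac12\min(\theta,1-\theta)^2$ outside $[a,1-a]$, and inside it is
\[
\frac{a^2}2+a(1-2a)\,t(1-t)+(1-2a)\,\omega D_C(t).
\]
For small $a$ the maximum of this deficit is below $\omega\lnc$. On
$I=[a,1-a]$ it is at least $a^2/2$. So Lemma~\ref{lem:turns} applies with
$p=\omega/N$ once $N$ is large. It remains to show that the curve of any
profile with sites $0,\dots,N$ is attainable.

\emph{Step 2: sites of high leverage.} Fix a small $\delta>0$ and put $q=N+1$.
Place site $k$ at the node $z_k=\tau k$, where $0<\tau<1/N$, and multiply its
mass by $1-\delta$. We add sites at the nodes $1,\dots,q+1$, each of mass
$\delta/(q+1)$. Let $\ell_1,\dots,\ell_{q+1}$ be the Lagrange polynomials of
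these new nodes, and put
\[
\tilde r_l=-\frac{(1-\delta)(q+1)}\delta\sum_{k=0}^Np_k\,\ell_l(z_k)\,r_k .
\]
Since $\sum_kp_kr_k=0$, we can replace $\ell_l(z_k)$ by
$\ell_l(z_k)-\ell_l(0)$ in this sum. Hence $\tilde r_l=O(\tau)$ in
$\mathcal C^1$. Fix $\tau$ so small that $\tilde r_l'>-1$ for all $l$.

Let $L_0,\dots,L_N$ be the Lagrange polynomials of $z_0,\dots,z_N$, and put
\[
H(z)=\sum_{k=0}^NL_k(z)\,g_k+A\,\iota\prod_{k=0}^N(z-z_k)
=\sum_{j=0}^qz^ja_j ,
\]
where the $a_j$ are smooth functions of the level. Then $H(z_k)=g_k$. The
product is positive at the new nodes, so for large $A$ each $H(l)$ has a
positive derivative in the level. At node $l$ we put the rising site with path
$H(l)$ and residual $\tilde r_l$.

From now on $k$ ranges over all sites, with their new masses and their nodes
$z_k$. Lagrange interpolation at $1,\dots,q+1$ is exact up to degree $q$, so
\begin{equation}\label{eq:moments}
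\sum_kp_k\,z_k^j\,r_k=0\quad(0\le j\le q),\qquad\text{and}\qquad g_k=H(z_k).
\end{equation}
In particular the enlarged family is a profile. Its curve is within $\delta$ of
the previous one. Given $\eps>0$, let $\zeta$ be as in
Lemma~\ref{lem:transfer}.

\emph{Step 3: inputs and scale.} Write $k_\X(x,z)=e^{-\gamma\|x-z\|^2}$. After
a translation, $0$ is an interior point of $\X$. For small $\beta>0$, take
$x_k=\beta z_k\mathbf e_1$ and $\eta=\beta^{2q+1}$. The map
$z\mapsto k_\X(\cdot,z\mathbf e_1)$ is infinitely differentiable with values in
$\HH_{k_\X}$. Taylor's formula and \eqref{eq:moments} therefore give
$\|\xi\|=O(\beta^{q+1})$.

Choose $\tilde a_j\in\HH_{k_\Theta}$ so close to $a_j$ in $\mathcal C^1$ that
$\sum_kp_k\mathcal B_k(\sum_jz_k^j\tilde a_j)<\zeta/2$. Put $b^\circ=0$ and
\[
f^\circ(x)=\eta\,e^{-\gamma\|x\|^2}\sum_{j=0}^q
\beta^{-j}\langle x,\mathbf e_1\rangle^j\,\tilde a_j .
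\]
Then $f^\circ\in\HH_K$ and $\|f^\circ\|=O(\eta\beta^{-q})=O(\beta^{q+1})$. As
$\beta\to0$, we have $f^\circ(x_k)/\eta\to\sum_jz_k^j\tilde a_j$ in
$\mathcal C^1$, and
\[
\frac{Q(f^\circ)-\inf Q}\eta=\frac{\|\xi+\lambda f^\circ\|^2}{2\lambda\eta}
=O(\beta).
\]
Thus \eqref{eq:certificate} holds for small $\beta$. Since $\delta$ and $\eps$
are arbitrary, Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:third}]
Let $C\colon[0,1]\to[0,1]$ be continuous and equal to $\iota$ outside finitely
many nonoverlapping intervals of length at most $\lnc$. Suppose that on each of
them $C-\iota$ is first nonpositive, then nonnegative, and has integral zero.
On each interval $D_C$ then rises from $0$ and returns to $0$, so
\eqref{eq:admissible} holds.

For (a), use one short interval around each $t_i$. Give $C-\iota$ a narrow peak
of height $c_i-t_i$ at $t_i$. Balance it by a bump of the opposite sign, placed
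after the peak if $c_i<t_i$ and before it otherwise.

For the lower bound in (b), divide $[0,1]$ into equal short cells. In a cell
with midpoint $t$, let $C^0$ equal $0$ on the initial fraction $1-t$ of the
cell and $1$ on the rest. Then $C^0-\iota$ has integral zero on the cell.
Approximate its negative and positive parts from below, in $L^1$, by continuous
nonnegative functions that have equal integrals and vanish at the ends of their
subintervals. This gives a curve of the above form. As the cells shrink,
$\|C^0-\iota\|_1\to\int2\theta(1-\theta)\dd\theta=1/3$.

For the upper bound, convexity in $c\in[0,1]$ gives
\[
|c-\theta|\le c(1-\theta)+(1-c)\theta
=2\theta(1-\theta)+(c-\theta)(1-2\theta).
\]
Integrating by parts, we get
$\|\hat C-\iota\|_1\le\frac13+D_{\hat C}(1)-2\int D_{\hat C}$. Now apply
Proposition~\ref{prop:curves}(i).
\end{proof}

\subsection{Linear kernel}

We start from the law that is extremal for the bound $2\theta$
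\citep{ruschendorf82,rubin14}, and add a narrow peak to its distribution
function.

\begin{proof}[Proof of Proposition~\ref{prop:rank}(ii)]
\emph{Step 1: a profile.} Put $t=\min(\theta,1/2)$ and
$\alpha_0=t^2/(2\lnc)\le1/2$. Since $d\ge3$, we have
$(d-1)\min(\alpha_0,1/d)>\alpha_0$. So every $p$ slightly below
$\min(\alpha_0,1/d)$ satisfies
\begin{equation}\label{eq:room}
p\lnc<t^2/2<(d-1)p\lnc .
\end{equation}
Fix such a $p$ and put $\omega=dp<1$.

Let $U$ be uniform on $[0,1]$, and let $0<16a<\eps<t$. Set $Z_0=t-\eps$ if
$U\le2(t-\eps)$, and $Z_0=U$ otherwise. Put
\[
Z=(1-8a)Z_0+4aU+4a\cdot\tfrac12 .
\]
This variable has mean $1/2$, lies in $[2a,1-2a]$, and satisfies
$|Z-Z_0|\le8a<\eps/2$. It is a strictly increasing function of $U$, so it has
no atoms.

The distribution function of a $[0,1]$-valued variable $V$ has deficit
$u\mapsto u^2/2-\E|u-V|_+$, which is concave in $V$. This deficit is
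$\frac12\min(u,|2t-2\eps-u|_+)^2$ for $Z_0$, is zero for $U$, and is positive
on $(0,1)$ for the constant $1/2$. Hence the deficit of $Z$ is positive on
$(0,1)$. It is also within $\eps/2$ of that of $Z_0$. By \eqref{eq:room}, for
small $\eps$ it is below $(d-1)p\lnc$ everywhere and above $p\lnc$ at $t$.

For $0\le c\le w<a$ with $w>0$, let $S_c$ be the distribution function of
$Z+c$. Let $T_w(u)=\max(0,1-|u-t|/w)$, and put
\[
M=\min\Big(1,\frac{S_c}{1-\omega}\Big),\qquad
G=\max\Big(\frac{|S_c-1+\omega|_+}\omega,\,T_w\Big),\qquad
C=\omega G+(1-\omega)M .
\]
Then $S_c\le C\le S_c+T_w$, while $\int S_c=\frac12-c$ and $\int T_w=w$. By the
intermediate value theorem, some $c\in[0,w]$ gives $\int C=1/2$, that is,
$D_C(1)=0$. Both $G$ and $M$ equal $0$ on $[0,a]$ and $1$ on $[1-a,1]$, so
$D_C(u)=\frac12\min(u,1-u)^2$ on these two intervals. Moreover
$\|D_C-D_{S_0}\|_\infty\le2w$. For small $w$, Lemma~\ref{lem:turns} therefore
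applies with $N=d$ and $I=[t-w,t+w]$.

We have $S_c(t)\ge\PP(Z_0=t-\eps)=2(t-\eps)$. If $\theta\le1/2$, then
$G(\theta)=1$ and
\[
C(\theta)=\omega+\min\big(1-\omega,S_c(t)\big)
\ge\min\{1,\,2\theta+dp-2\eps\}.
\]
If $\theta>1/2$, then $C(\theta)\ge S_c(t)\ge1-2\eps$. Letting
$p\uparrow\min(\alpha_0,1/d)$ and $\eps\to0$, we obtain profiles with sites
$0,\dots,d$ whose curves at $\theta$ are at least $W_d(\theta)-o(1)$. In each
of them site $0$ is rising and $g_0'>g_k'$ for $k\ge1$. Fix one such profile.

\emph{Step 2: sites of high leverage.} Fix a small $\delta>0$, and let
$\tau\in(0,1)$. Define the affine function
\[
H(x)=g_0+\frac1\tau\sum_{k=1}^d\langle x,\mathbf e_k\rangle\,(g_k-g_0).
\]
We place $2d+1$ sites in the unit ball as follows, for $1\le k\le d$.
\begin{itemize}
\item At $\tau\mathbf e_k$ we put site $k$, with mass $(1-\delta)p_k$.
\item At $0$ we put the rising site with path $g_0$ and residual $(1+\tau)r_0$,
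with mass $(1-\delta)p_0$.
\item At $-\mathbf e_k$ we put the rising site with path
$H(-\mathbf e_k)=g_0+(g_0-g_k)/\tau$ and residual
$\tau d(1-\delta)p_kr_k/\delta$, with mass $\delta/d$.
\end{itemize}
The paths of these rising sites have positive derivatives. For small $\tau$,
their residuals have derivatives above $-1$, so the sites exist. Every site has
the path given by $H$ at its input. The mass-weighted sum of the residuals is
$(1-\delta)(1+\tau)\sum_{k=0}^dp_kr_k=0$, so we have a profile. Its curve is
within $\delta+O(\tau)$ of the previous one.

\emph{Step 3: scale.} The kernel is linear. The site at $0$ therefore
contributes nothing to $\xi$, and the contributions of the sites at
$\tau\mathbf e_k$ and $-\mathbf e_k$ cancel. So $\xi=0$ and $\inf Q=0$, also
when $\lambda=0$. Approximate the intercept of $H$ by an element of $\HH_{k_b}$
and its slopes by elements of $\HH_{k_\Theta}$, all in $\mathcal C^1$. Call the
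result $\tilde H$, and put $h^\circ=\eta\tilde H$. The first term of
\eqref{eq:certificate} does not depend on $\eta$, and it is as small as we like
for a good enough approximation. The second term is
$\lambda\|f^\circ\|^2/(2\eta)=O(\eta)$. For small $\eta$,
Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\end{document}
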